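# A short proof of the efficiency of the semiparametric Cross Entropy estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semiparametric Cross Entropy method estimates the tail probability of a sum by sampling from the product of the marginals of the zero-variance density. The main theorem of Botev, Ridder and Rojas-Nandayapa states that this estimator is logarithmically efficient for Pareto, Weibull and exponential-class jumps. We give a short, elementary proof, valid for every jump distribution whose cumulative hazard function is regularly varying. The proof also yields bounded relative error in the Pareto case and an explicit polynomial bound in the Weibull case.

## 1. Introduction

This article concerns importance sampling for the rare-event probability

$$
\ell=\mathbb P(S>\gamma),\qquad S=X_1+\cdots+X_d,
$$

where the jumps $X_i$ are positive, independent and identically distributed, $d$ is fixed, and $\gamma\to\infty$. Botev, Ridder and Rojas-Nandayapa [3] proposed to sample the jumps independently, each from its conditional law given $S>\gamma$. Their main theoretical result [3, Proposition 1] is that the resulting estimator is logarithmically efficient for Weibull, Pareto and light-tailed jumps. Here "light-tailed" refers to the exponential class of [3, Section 4.2].

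The only earlier proof we know is the one in [3], which has three separate parts. The Weibull part uses Kesten's bound and a multivariate Laplace expansion, and contains an error (see Remark 1). The Pareto part differentiates a recursively defined family of multiple integrals and applies L'Hôpital's rule inductively. The light-tailed part uses the closure of the exponential class under convolution, properties of long-tailed functions, and an additional hypothesis (Assumption A).

The proof below uses none of these tools and has two ingredients. First, some jump must exceed $\gamma/d$, and conditioning on that jump cancels one factor of the likelihood ratio exactly. This settles the Pareto case. It refines the argument of [3, Lemma 2], where a jump exceeds $\gamma$; the use of symmetry and conditioning is in the spirit of [1]. Second, a convexity inequality bounds the likelihood ratio by a product of independent factors whose means are explicit. This settles the Weibull and light-tailed cases together. It includes Weibull shapes $\alpha>1$, which are announced in [3] but not covered by the proofs there.

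Working on the scale of the cumulative hazard is an idea from hazard rate twisting [6, 7], and regular variation of the hazard is a familiar hypothesis in importance sampling; see, for example, [4]. The convexity inequality is also known. For exponents up to one it is of Hornich–Hlawka type [8, Section 6], and for larger exponents it is a case of Popoviciu's inequality [2, 9]. We prove it in full. Our contribution is the reduction of the efficiency theorem to these two steps.

Section 2 defines the estimator and Section 3 lists the distributions covered. Section 4 contains the theorem and its complete proof, and Section 5 concludes. The Appendix gives two counterexamples to stronger statements and is not needed for the theorem.

## 2. Semiparametric Cross Entropy estimator

**Assumption 1.** The jumps are i.i.d. and positive, with density $f_1$ and with tail $\overline F(x)=\mathbb P(X_1>x)>0$ for all $x$.

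This is the standing assumption of the analysis in [3]. We take $d\ge2$, since for $d=1$ the estimator has zero variance. The symbols $\mathbb P$ and $\mathbb E$ refer to the original density $f(\mathbf x)=\prod_i f_1(x_i)$. Put

$$
p(x)=\mathbb P(X_2+\cdots+X_d>\gamma-x),
$$

so that $p(X_i)=\mathbb P(S>\gamma\mid X_i)$. Each marginal of the zero-variance density $\mathbb I\{x_1+\cdots+x_d>\gamma\}f(\mathbf x)/\ell$ equals $f_1(x)p(x)/\ell$. The importance sampling density and the single-run estimator are therefore

$$
g(\mathbf x)=\prod_{i=1}^d\frac{f_1(x_i)p(x_i)}{\ell},
\qquad
Z=\mathbb I\{Y_1+\cdots+Y_d>\gamma\}\frac{f(\mathbf Y)}{g(\mathbf Y)},\quad \mathbf Y\sim g .
$$

As in [3], the analysis concerns the exact density $g$, not its Markov chain Monte Carlo approximation. The second moment of $Z$ is the integral of $f^2/g$ over the rare event, so the relative second moment is

$$
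R:=\frac{\mathbb E_gZ^2}{\ell^2}
=\ell^{\,d-2}\;\mathbb E\,\frac{\mathbb I\{S>\gamma\}}{p(X_1)\cdots p(X_d)} .
\tag{1}
$$

The estimator is *logarithmically efficient* if $\ell^{\varepsilon}R\to0$ as $\gamma\to\infty$ for every $\varepsilon>0$. It has *bounded relative error* if $R$ stays bounded.

## 3. Examples of jump distributions

Let $H=-\ln\overline F$ be the cumulative hazard function. It is continuous and nondecreasing, with $H(0)=0$ and $H(x)\to\infty$. It is *regularly varying with index* $\beta\in[0,\infty)$ if

$$
\lim_{\gamma\to\infty}\frac{H(u\gamma)}{H(\gamma)}=u^\beta\qquad\text{for every }u>0 .
\tag{2}
$$

All three families treated in [3] have this property.

**Example 1** (Weibull case). Here $H(x)=x^\alpha$ with $\alpha>0$, so $\beta=\alpha$.

**Example 2** (Pareto case). Here $H(x)=\alpha\ln x$ for $x\ge1$, with $\alpha>0$, so $\beta=0$.

**Example 3** (Light-tailed case). The exponential class $\mathcal L(\theta)$, $\theta>0$, is defined by $\overline F(\gamma+x)/\overline F(\gamma)\to e^{-\theta x}$ for all $x$. Taking $x=1$ gives $H(n+1)-H(n)\to\theta$, and averaging gives $H(n)/n\to\theta$. By monotonicity $H(x)/x\to\theta$, so $\beta=1$.

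## 4. Robustness properties of the estimator

**Theorem 1.** *Let Assumption 1 hold, and let $H$ be regularly varying with index $\beta\in[0,\infty)$. Then $Z$ is logarithmically efficient. In particular, this holds for every Weibull distribution, every Pareto distribution, and every distribution in $\mathcal L(\theta)$, $\theta>0$, that satisfies Assumption 1.*

Write $h=H(\gamma)$. If $S>\gamma$, then some jump exceeds $\gamma/d$. Together with (2), this gives

$$
\ell\le d\,\overline F(\gamma/d)=\exp\bigl(-d^{-\beta}h+o(h)\bigr).
\tag{3}
$$

Since $h\to\infty$, the theorem follows once we show that

$$
R\le e^{o(h)} .
\tag{4}
$$

We do this first for $\beta=0$ and then for $\beta>0$.

### 4.1. Pareto-type case: $\beta=0$

**Lemma 1.** *Under Assumption 1, for every $\gamma>0$,*

$$
R\le\left(\frac{d\,\overline F(\gamma/d)}{\overline F(\gamma)}\right)^{d-1}.
$$

*Proof.* Every $p(X_i)$ is at least $\overline F(\gamma)$. By symmetry and a union bound over the jump that exceeds $\gamma/d$,

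$$
\mathbb E\,\frac{\mathbb I\{S>\gamma\}}{\prod_i p(X_i)}
\le\frac{d}{\overline F(\gamma)^{d-1}}\;
\mathbb E\left[\mathbb I\{X_1>\gamma/d\}\,\frac{\mathbb I\{S>\gamma\}}{p(X_1)}\right]
=\frac{d\,\overline F(\gamma/d)}{\overline F(\gamma)^{d-1}} .
$$

The equality holds because $\mathbb P(S>\gamma\mid X_1)=p(X_1)$. Insert this bound and $\ell\le d\,\overline F(\gamma/d)$ into (1). $\square$

If $\beta=0$, then $\overline F(\gamma/d)/\overline F(\gamma)=e^{h-H(\gamma/d)}=e^{o(h)}$, which proves (4). For Pareto jumps the lemma gives more: $R\le d^{(1+\alpha)(d-1)}$, so the relative error is bounded.

### 4.2. Weibull and light-tailed case: $\beta>0$

Put $c_k=\min\{1,k^{1-\beta}\}$.

**Lemma 2.** *Let $\beta>0$, and let $u_1,\dots,u_d\ge0$ have sum $1$. Then*

$$
c_d\le\sum_i u_i^\beta
\qquad\text{and}\qquad
c_{d-1}\sum_i(1-u_i)^\beta\le(d-2)c_d+\sum_i u_i^\beta .
$$

*Proof.* The first inequality follows from $u_i^\beta\ge u_i$ if $\beta\le1$, and from Jensen's inequality if $\beta>1$. For the second we use that a convex function $\varphi$ satisfies

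$$
\varphi(a)+\varphi(b)\le\varphi(0)+\varphi(a+b)\qquad\text{whenever }ab\ge0 .
\tag{5}
$$

Suppose $\beta\le1$, so that every $c_k=1$. The function $\varphi_i(t)=(t+u_i)^\beta-t^\beta$ is convex on $[0,\infty)$, because the second derivative of $t^\beta$ is nondecreasing. Apply (5) with $a_i=\sum_{j<i}u_j$ and $b_i=\sum_{j>i}u_j$:

$$
\varphi_i(a_i)+\varphi_i(b_i)\le u_i^\beta+1-(1-u_i)^\beta .
$$

Both $\sum_i\varphi_i(a_i)$ and $\sum_i\varphi_i(b_i)$ telescope to $1$, so summing over $i$ gives the claim.

Suppose $\beta>1$, so that $c_k=k^{1-\beta}$. Put $t_i=u_i-1/d$ and $\varphi(t)=|1/d+t|^\beta-d^{-\beta}$. Then $\varphi$ is convex, $\varphi(0)=0$ and $\sum_i t_i=0$. Since $(1-u_i)/(d-1)=1/d-t_i/(d-1)$, the claim is equivalent to

$$
(d-1)\sum_i\varphi\Bigl(\frac{-t_i}{d-1}\Bigr)\le\sum_i\varphi(t_i).
$$

Let $I=\{i:t_i>0\}$ and $J=\{j:t_j<0\}$. Each set has at most $d-1$ elements. We have

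$$
(d-1)\sum_{j\in J}\varphi\Bigl(\frac{-t_j}{d-1}\Bigr)
\le(d-1)\,\varphi\Bigl(\frac{\sum_{i\in I}t_i}{d-1}\Bigr)
\le\sum_{i\in I}\varphi(t_i).
$$

The first step is repeated use of (5), with $-\sum_J t_j=\sum_I t_i$. The second is Jensen's inequality for $(t_i)_{i\in I}$, padded with zeros to length $d-1$. The same argument applies with $I$ and $J$ interchanged. Adding the two inequalities gives the claim. $\square$

**Lemma 3.** *Let Assumption 1 hold, let $\beta,\gamma>0$, and put $r=\sup_{0\le u\le1}|H(u\gamma)-hu^\beta|$. Then*

$$
R\le\bigl((1+h)\,e^{2r}\bigr)^{d(d-1)} .
$$

*Proof.* Let $W=\sum_i\min\{H(X_i),h\}$. The $H(X_i)$ are independent standard exponential variables, so

$$
\mathbb E\,e^{W}=\Bigl(\int_0^\infty e^{\min\{t,h\}-t}\,dt\Bigr)^d=(1+h)^d .
\tag{6}
$$

On the event $\{S>\gamma\}$ put $u_i=X_i/S$. Then $\gamma u_i\le\min\{X_i,\gamma\}$, and Lemma 2 gives

$$
c_dh\le h\sum_i u_i^\beta\le W+dr .
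\tag{7}
$$

We also have $\gamma-X_i\le\gamma(1-u_i)$. A sum of $d-1$ jumps exceeds a level $y$ if its first term does, and also if every term exceeds $y/(d-1)$. Hence

$$
-\ln p(X_i)
\le\min\Bigl\{H\bigl(\gamma(1-u_i)\bigr),\ (d-1)H\Bigl(\frac{\gamma(1-u_i)}{d-1}\Bigr)\Bigr\}
\le c_{d-1}h(1-u_i)^\beta+(d-1)r .
$$

Summing over $i$, and applying Lemma 2 and then (7), we obtain on $\{S>\gamma\}$

$$
-\sum_i\ln p(X_i)\le(d-2)c_dh+W+d^2r .
\tag{8}
$$

By (7), Markov's inequality and (6),

$$
\ell\le\mathbb P(W\ge c_dh-dr)\le(1+h)^d\,e^{-c_dh+dr}.
$$

Insert this bound and (8) into (1), and use (6) again. The terms in $c_dh$ cancel:

$$
R\le\Bigl((1+h)^de^{-c_dh+dr}\Bigr)^{d-2}(1+h)^d\,e^{(d-2)c_dh+d^2r}
=\bigl((1+h)e^{2r}\bigr)^{d(d-1)} .\qquad\square
$$

If (2) holds with $\beta>0$, the nondecreasing functions $u\mapsto H(u\gamma)/h$ converge at every point of $[0,1]$ to the continuous function $u^\beta$. Such convergence is uniform, since the values between the points of a fine grid are bracketed by the values at the grid points. Thus $r=o(h)$, and Lemma 3 gives (4). **This completes the proof of Theorem 1.**

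For Weibull jumps $r=0$, so $R\le(1+\gamma^\alpha)^{d(d-1)}$ for all $\alpha,\gamma>0$.

### 4.3. Limits of the result

The following two remarks are proved in the Appendix.

**Remark 1** (Unbounded relative error in the Weibull case). For Weibull jumps with $0<\alpha<1$, Lemma 3 of [3] asserts that the contribution to $R$ from $\{\max_iX_i<\gamma\}$ tends to zero, which would give bounded relative error. That assertion is false. For every $d\ge2$ the contribution is at least a positive constant times $\gamma^\alpha$ for large $\gamma$. The argument in [3] needs the phase $d-2+\sum_i\bigl(u_i^\alpha-(1-u_i)^\alpha\bigr)$ to have a positive minimum, but the phase vanishes at $(\tfrac12,\tfrac12,0,\dots,0)$. Logarithmic efficiency, which is what [3, Proposition 1] claims, holds by Theorem 1.

**Remark 2** (Meaning of "light-tailed"). The exponential class cannot be replaced by the class of all distributions with a finite exponential moment. There is such a distribution, satisfying Assumption 1, for which $Z$ is not logarithmically efficient when $d=3$.

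## 5. Conclusions

The logarithmic efficiency of the semiparametric Cross Entropy estimator follows from two finite-$\gamma$ bounds, Lemmas 1 and 3. Their proofs need only conditioning, convexity and Markov's inequality. They cover all the distributions treated in [3], without Assumption A. They also cover others, such as the lognormal ($\beta=0$) and the Weibull with $\alpha>1$. The effect of estimating the marginals by Markov chain Monte Carlo lies outside the theorem, both here and in [3].

## 6. Appendix

### 6.1. Proof of Remark 1

The Weibull distribution with $0<\alpha<1$ is subexponential. Kesten's bound [5, Lemma 1.3.5(c)] therefore gives a constant $K=K(d,\alpha)$ such that $\mathbb P(X_2+\cdots+X_d>y)\le Ke^{-y^\alpha}$ for all $y\ge0$. Restrict the expectation in (1) to the region

$$
\gamma/3<x_1<\gamma/2,\qquad \gamma<x_1+x_2<\gamma+\gamma^{1-\alpha},\qquad 0<x_3,\dots,x_d<1 .
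$$

For large $\gamma$, both $x_1$ and $x_2$ lie in $(\gamma/4,3\gamma/4)$, so the region lies in $\{\max_ix_i<\gamma<\sum_ix_i\}$. The derivative of $x^\alpha$ on $[\gamma/4,\infty)$ is at most $4\gamma^{\alpha-1}$. Thus $x_2^\alpha-(\gamma-x_1)^\alpha\le4$ and $x_1^\alpha-(\gamma-x_2)^\alpha\le4$, which gives

$$
\frac{f_1(x_1)f_1(x_2)}{p(x_1)p(x_2)}\ge\frac{\alpha^2\gamma^{2\alpha-2}}{K^2e^{8}} .
$$

For $i\ge3$, the bound $\ell\ge e^{-\gamma^\alpha}$ gives $\ell/p(x_i)\ge K^{-1}e^{(\gamma-1)^\alpha-\gamma^\alpha}\ge1/(eK)$. The admissible pairs $(x_1,x_2)$ form a set of area $\gamma^{2-\alpha}/6$. The region therefore contributes to $R$ at least

$$
\frac{\alpha^2}{6K^2e^8}\left(\frac{1-e^{-1}}{eK}\right)^{d-2}\gamma^\alpha .\qquad\square
$$

### 6.2. Proof of Remark 2

Let $X_i=N_i+U_i$, with all variables independent. Here $U_i$ is uniform on $(0,1)$, and $\mathbb P(N_i=a)=\kappa e^{-a}$ for $a\in\{(5/2)^k:k\ge0\}$, with $\kappa$ the normalizing constant. Assumption 1 holds and $\mathbb E\,e^{X_1/2}<\infty$.

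Take $d=3$, an atom $a\ge30$, and $\gamma=5a/2$. Then $\ell\ge\mathbb P(N_1=\gamma)=\kappa e^{-5a/2}$. If $N_2,N_3\le a$ and they are not both equal to $a$, then $X_2+X_3<7a/5+2\le3a/2-1$. Hence, for $x\in(a,a+1)$,

$$
p(x)\le\mathbb P(X_2+X_3>3a/2-1)\le\mathbb P(N_1=a)^2+2\,\mathbb P(N_1\ge5a/2)=O(e^{-2a}).
$$

The event $\{N_1=N_2=N_3=a\}$ has probability $\kappa^3e^{-3a}$ and implies $S>\gamma$. Restricting (1) to this event gives, for some $c>0$ independent of $a$,

$$
\ell^\varepsilon R\ge c\,e^{-5(1+\varepsilon)a/2}\,e^{-3a}\,e^{6a}=c\,e^{(1-5\varepsilon)a/2}.
$$

For $0<\varepsilon<1/5$ this tends to infinity along the atoms. $\square$
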